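# Stochastic Saddle-Point Problems That Are Strongly Convex Only at the Optimal Multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth stochastic convex-concave problems whose saddle function is $\mu$-strongly convex in the primal variable at one optimal dual point, and possibly at no other. When the primal gradient noise, of variance $\sigma^2$, dominates the cost, we determine the oracle complexity of an $\epsilon$-duality gap up to absolute constants. It is $\min\{n,\mu D^2/\epsilon\}\cdot\sigma^2/(\mu\epsilon)$, where $n$ is the primal dimension and $D$ is an effective diameter. If the coupling is affine in the dual variable, $n$ is replaced by $\min\{n,\nu\}$, where $\nu$ is the parameter of a self-concordant barrier for the dual set. To our knowledge, the best previous bound was of order $\epsilon^{-2}$. The factors $n$ and $\nu$ are specific to the duality gap: the primal error and the weak gap cost only $\sigma^2/(\mu\epsilon)$.

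## 1. Introduction.

Let $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y$ be nonempty compact convex sets in Euclidean spaces, with diameters at most $D_{\mathcal X}$ and $D_{\mathcal Y}$. We study the saddle-point problem (SPP)
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \big[S(x,y):=f(x)+g(x)+\Phi(x,y)-J(y)\big]\tag{1.1}$$
under the following conditions.

- The function $f$ is convex, and $\nabla f$ is $L$-Lipschitz on $\mathcal X$.
- The functions $g$ and $J$ are known, convex and continuous on $\mathcal X$ and $\mathcal Y$.
- The coupling $\Phi$ is convex-concave and differentiable. Its gradient $\nabla_x\Phi$ is $L_{xx}$-Lipschitz in $x$ and $L_{yx}$-Lipschitz in $y$. Its gradient $\nabla_y\Phi$ is $L_{yx}$-Lipschitz in $x$ and $L_{yy}$-Lipschitz in $y$.

Write $\bar S(x):=\max_yS(x,y)$, and let $S^*$ be the value of (1.1). The duality gap is
$$G(x,y):=\bar S(x)-\min_{x'\in\mathcal X}S(x',y).$$
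Fast rates require curvature in $x$, which can be imposed in three ways.

**Assumption 1.1.** For some $\mu>0$ and some saddle point $(x^*,y^*)$:

- **(A)** $S(\cdot,y)$ is $\mu$-strongly convex on $\mathcal X$ for every $y\in\mathcal Y$; or
- **(B)** $S(\cdot,y^*)$ is $\mu$-strongly convex on $\mathcal X$; or
- **(C)** $\bar S(x)\ge S^*+\frac\mu2\|x-x^*\|^2$ for all $x\in\mathcal X$.

We have (A) ⇒ (B) ⇒ (C). Our subject is (B), the natural hypothesis for a Lagrangian whose curvature comes from the constraints. For example, for a linear objective and convex constraints $x^\top Q_ix\le1$, it says that $\sum_iy_i^*Q_i\succ0$. Hypothesis (A) fails there at $y=0$.

### 1.1. Oracle model.

At any point of $\mathcal X\times\mathcal Y$ we may request unbiased estimates of $\nabla f$, $\nabla_x\Phi$ and $\nabla_y\Phi$. Each call uses fresh independent randomness. The errors have expected squared norm at most $\sigma_{x,f}^2$, $\sigma_{x,\Phi}^2$ and $\sigma_y^2$, respectively. No tail condition is imposed. Put $\sigma_x:=\sigma_{x,f}+\sigma_{x,\Phi}$.

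All constants are known, and the upper bounds $\sigma_x,L_{yx},D_{\mathcal X},D_{\mathcal Y}$ are taken positive. For $0<\epsilon\le\mu D_{\mathcal X}^2$, define
$$\mathcal N(\epsilon):=\Big(1+\sqrt{\tfrac L\mu}+\tfrac{L_{xx}}\mu\Big)\log\frac{2\mu D_{\mathcal X}^2}\epsilon+\frac{L_{yx}D_{\mathcal Y}}{\sqrt{\mu\epsilon}}+\frac{L_{yy}D_{\mathcal Y}^2}\epsilon+\frac{\sigma_x^2}{\mu\epsilon}+\frac{\sigma_y^2D_{\mathcal Y}^2}{\epsilon^2},$$
$$D:=\min\{D_{\mathcal X},\ 2L_{yx}D_{\mathcal Y}/\mu\}.$$
We call the problem *noise-dominated* if $\sigma_x^2/(\mu\epsilon)$ is the largest term of $\mathcal N(\epsilon)$. When $L_{yy}=\sigma_y=0$, as for a stochastic objective with deterministic constraints, this holds for all small $\epsilon$.

### 1.2. Related work.

#### 1.2.1. Curvature at every dual point.

Without curvature, stochastic Mirror-Prox [9] and its accelerated version [4] have the primal noise term $\sigma_x^2D_{\mathcal X}^2/\epsilon^2$. The closest work to ours is that of Zhao [20]. For strongly convex $f$ and sub-Gaussian noise, his restart scheme reaches expected gap $\epsilon$ with complexity $\mathcal N(\epsilon)$, up to a logarithmic factor on the noise terms. His proof uses strong convexity of $S(\cdot,y)$ at the *computed* dual point, in order to pass from a restricted gap to the full gap.

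Yan et al. [18] obtain a $1/\epsilon$ complexity for the gap when $S$ is also strongly concave. For that class, Podlipnova et al. [15] determine the optimal deterministic dependence on the smoothness constants. We do not try to optimize those terms.

#### 1.2.2. Weaker forms of curvature.

Yan et al. [19] assume strong convexity or an error bound for $\bar S$, and they bound the primal error. Zhao [20] mentions error bounds as a possible extension of his analysis. With exact gradients, Lin and Deng [11] exploit curvature supplied by strongly convex constraints, and Melcher et al. [13] obtain linear convergence under quadratic growth on both sides. Bassily et al. [2] distinguish the expected gap from the *weak gap*, in which the expectation is taken before the maximum.

None of these works answers the following questions.

- **(I)** *Under (B), can a duality gap of $\epsilon$ still be reached with a primal noise term of order $1/\epsilon$?*
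- **(II)** *If so, how much more expensive is (B) than (A)?*

### 1.3. Main contributions.

**(I) Upper bounds.** Under (B) we give two algorithms.

- If $L_{yy}=0$ and $\mathcal Y$ has a $\nu$-self-concordant barrier, then $O(\mathcal N(\epsilon)+\nu\sigma_x^2/(\mu\epsilon))$ calls suffice (Theorem 4.1).
- For general $\Phi$, $O(n\,\mathcal N(\epsilon))$ calls suffice (Theorem 4.2).

**(II) Lower bounds.** The factors $n$ and $\nu$ are necessary for every randomized algorithm (Theorem 5.1). This holds even when $\Phi$ is known exactly and the saddle point is unique. Under (C), order $\epsilon^{-2}$ is necessary already for $n=1$. The weak gap costs only $O(\mathcal N(\epsilon))$ under all three hypotheses (Theorem 3.3), so the two gaps have polynomially different complexities.

**Table 1.** Complexity of $\Pr\{G\le\epsilon\}\ge3/4$ in the noise-dominated regime, in units of $\sigma_x^2/(\mu\epsilon)$. Corollary 5.2 gives the precise conditions.

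| Hypothesis | Earlier upper bound | Optimal order |
|---|---|---|
| (A) | $\log\log(1/\epsilon)$ for sub-Gaussian noise [20] | $1$ (lower bound in [16]) |
| (B) with $L_{yy}=0$ | $\mu D_{\mathcal X}^2/\epsilon$ [4, 9] | $\min\{n,\nu,\mu D^2/\epsilon\}$ |
| (B) | $\mu D_{\mathcal X}^2/\epsilon$ [4, 9] | $\min\{n,\mu D^2/\epsilon\}$ |
| (C) | $\mu D_{\mathcal X}^2/\epsilon$ [4, 9] | $\mu D^2/\epsilon$ |

Several ingredients come from earlier work.

- Our subroutine combines forward-reflected splitting [12] with the acceleration used in [4, 20].
- The first sweep of our restart scheme is standard [5]. The second corrects a residual by coarse solves, as Sherman [17] does for flow problems.
- Lemma 2.2 adapts the fact that central points dominate a fraction of every optimal solution [6].
- The lower bounds hide a gradient component in a rare event, as in [1]. The main hard function is reminiscent of the wall function of [3].

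### 1.4. Organization.

Section 2 contains two lemmas. Section 3 develops the restart scheme on which the algorithms of Section 4 are built. Section 5 proves the lower bounds. The analysis of the subroutine is postponed to Section 6.

## 2. Preliminaries.

### 2.1. Cuts.

We call $(B,s)\in\mathbb R\times\mathbb R^n$ a *cut* for $(\bar x,\bar y)$, with *slope* $s$, if
$$\bar S(\bar x)-S(x,\bar y)\le B-\langle s,x-x^*\rangle\qquad\forall\,x\in\mathcal X.\tag{2.1}$$
The left side is convex in $(\bar x,\bar y)$. Hence a convex combination of cuts is a cut for the same combination of pairs. Cuts are used only in the analysis, and the algorithms do not observe them.

**Lemma 2.1.** *Let (C) hold, and let $(B,s)$ be a cut for $(\bar x,\bar y)$. Then:*

*(a) $B\ge\frac\mu2\|\bar x-x^*\|^2$.*

*(b) $G(\bar x,\bar y)\le B+D\|s\|$.*

*(c) If $S(\cdot,\bar y)$ is $\mu'$-strongly convex, then $G(\bar x,\bar y)\le2B+\|s\|^2/\mu'$.*

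*Proof.* For (a), put $x=x^*$ in (2.1) and use $S(x^*,\bar y)\le S^*$.

For (b), let $x$ minimize $S(\cdot,\bar y)$ and let $y'$ maximize $S(x,\cdot)$. The function $\Phi(\cdot,\bar y)-\Phi(\cdot,y')$ is $L_{yx}D_{\mathcal Y}$-Lipschitz. With $d=\|x-x^*\|$, this gives
$$0\ge S(x,\bar y)-S(x^*,\bar y)\ge S(x,y')-S(x^*,y')-L_{yx}D_{\mathcal Y}d\ge\tfrac\mu2d^2-L_{yx}D_{\mathcal Y}d.$$
Thus $d\le D$, and (2.1) gives the claim.

For (c), apply (2.1) at $(x+x^*)/2$. Strong convexity and $S(x^*,\bar y)\le\bar S(\bar x)$ yield
$$\tfrac12G(\bar x,\bar y)\le B+\tfrac12\|s\|d-\tfrac{\mu'}8d^2\le B+\|s\|^2/(2\mu').\qquad\square$$

### 2.2. Barriers.

Let $F$ be a $\nu$-self-concordant barrier on the relative interior $\operatorname{ri}\mathcal Y$, with $\nu\ge1$. One may take $\nu=k$ for the simplex in $\mathbb R^k$ and for the $k\times k$ positive semidefinite matrices of unit trace. One may take $\nu=1$ for a ball, and $\nu=\max\{1,\dim\mathcal Y\}$ in general [10].

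We use two standard facts [14, Theorems 4.1.5 and 4.2.4]. For $y\in\operatorname{ri}\mathcal Y$,
$$\langle\nabla F(y),y'-y\rangle\le\nu\qquad\forall\,y'\in\mathcal Y,\tag{2.2}$$
$$\langle\nabla^2F(y)(y'-y),y'-y\rangle\ge1\qquad\forall\,y'\in\mathcal Y\setminus\operatorname{ri}\mathcal Y.\tag{2.3}$$

Define the share of $y^*$ in $y$ by
$$\theta(y):=\max\{\theta\in[0,1]:\ y\in\theta y^*+(1-\theta)\mathcal Y\}.$$
The admissible pairs $(\theta,y)$ form a convex set, so $\theta(\cdot)$ is concave.

**Lemma 2.2.** *For $y\in\operatorname{ri}\mathcal Y$,*
$$1/\theta(y)\le4\nu+2\big[\nu+\langle\nabla F(y),y-y^*\rangle\big].$$

*Proof.* The bracket is nonnegative by (2.2), so we may assume $\theta:=\theta(y)<1/2$. Then $\theta>0$ and $y=\theta y^*+(1-\theta)y'$, where $y'\notin\operatorname{ri}\mathcal Y$ by maximality.

Let $\phi(t):=F(y'+t(y^*-y'))$ on $(0,1)$. By (2.3), $\phi''(t)\ge t^{-2}$, and by (2.2), $\phi'(1/2)\le2\nu$. Integrating from $\theta$ to $1/2$ gives
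$$1/\theta\le2+2\nu-\phi'(\theta).$$
Finally, $-\phi'(\theta)=\langle\nabla F(y),y-y^*\rangle/(1-\theta)$ is at most twice the bracket. $\square$

## 3. Primal growth: a two-sweep restart scheme.

This section assumes only (C). We construct a pair that has a cut with a prescribed expected slope. Throughout, $\lambda:=\mu/128$. The function $F$ is either a barrier as above, or $F\equiv0$ with $\nu=1$. In both cases (2.2) holds.

### 3.1. The subroutine.

Algorithm 1 works on the tilted function $S(x,y)-\langle p,x\rangle$. Let
$$H(x,y):=\big(\nabla_x\Phi(x,y)-p,\ -\nabla_y\Phi(x,y)\big).$$
Hats denote oracle estimates, and $\hat H_t$ is an estimate of $H(w^t)$.

---
**Algorithm 1.** Input: center $c\in\mathcal X$, tilt $p\in\mathbb R^n$, accuracy $\delta$, length $T$.

Set $b=\delta/(4D_{\mathcal Y}^2)$, $\beta=\delta/(4\nu)$, $Q=\operatorname{diag}(\lambda I,bI)$, $\gamma_t=\frac{2t}{T(T+1)}$ and $\Gamma_t=\sum_{i\le t}\gamma_i$. Start from $w^0=z^0=\bar w^0=(c,y^0)$ with any $y^0\in\mathcal Y$. Write $w^t=(x^t,y^t)$ and $\bar w^t=(\bar x^t,\bar y^t)$.

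For $t=1,\dots,T$:
$$\begin{aligned}
\tilde x^t&=(\Gamma_{t-1}\bar x^{t-1}+\gamma_tx^{t-1})/\Gamma_t,\\
w^t&=\operatorname*{argmin}_{w=(x,y)\in\mathcal X\times\mathcal Y}\ \gamma_t\big[\langle\hat\nabla f(\tilde x^t),x\rangle+\langle\hat H_{t-1},w\rangle+g(x)+J(y)+\beta F(y)\big]+\tfrac12\|w-z^{t-1}\|_Q^2,\\
z^t&=w^t-\gamma_tQ^{-1}(\hat H_t-\hat H_{t-1}),\\
\bar w^t&=(\Gamma_{t-1}\bar w^{t-1}+\gamma_tw^t)/\Gamma_t.
\end{aligned}$$

Output: $(\bar x,\bar y)=\bar w^T$ and $e=\lambda(z^T_x-c)$, where $z_x^T$ is the primal part of $z^T$.

---

Define
$$T(\delta):=6\sqrt{\frac L\lambda}+\frac{8L_{xx}}\lambda+\frac{16L_{yx}D_{\mathcal Y}}{\sqrt{\lambda\delta}}+\frac{32L_{yy}D_{\mathcal Y}^2}\delta+\frac{34\sigma_x^2}{\lambda\delta}+\frac{136\sigma_y^2D_{\mathcal Y}^2}{\delta^2},$$
$$\Pi(y):=\beta\sum_{t=1}^T\gamma_t\big[\nu+\langle\nabla F(y^t),y^t-y\rangle\big].$$
By (2.2), $\Pi\ge0$ on $\mathcal Y$. The next proposition is proved in Section 6.

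**Proposition 3.1.** *Let $T\ge T(\delta)$. There are a random vector $\xi$ and a random scalar $\Delta$ with $\mathbb E\xi=0$, $\mathbb E\|\xi\|^2\le2\sigma_x^2/T$ and $\mathbb E\Delta\le\delta$, such that for all $(x,y)\in\mathcal X\times\mathcal Y$,*
$$S(\bar x,y)-S(x,\bar y)+\Pi(y)\le\langle p,\bar x-x\rangle+\langle e+\xi,x-c\rangle-\frac{\|e\|^2}{2\lambda}+\Delta.\tag{3.1}$$

### 3.2. The restart scheme.

By (3.1), a run has a cut of slope $p-e-\xi$. The vector $e$ is observed, so it can be cancelled by mixing in a second run with tilt $4e$ and weight $1/4$. Because of its smaller weight, the second run may be less accurate. Repeating this step retraces the accuracy levels of an ordinary restart scheme in reverse.

---
**Algorithm 2.** Input: target slope $q$, accuracy $\delta\in(0,\mu D_{\mathcal X}^2]$, extra budget $N_0>0$.

Set $K=\lceil\log_2(\mu D_{\mathcal X}^2/\delta)\rceil$, $\delta_k=2^k\delta$, $T_k=\lceil T(\delta_k)+2^{-k}N_0\rceil$ and $W=\sum_{k=0}^K4^{-k}$.

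1. Pick $c_K\in\mathcal X$. For $k=K-1,\dots,0$, let $c_k$ be the primal output of Algorithm 1 on input $(c_{k+1},0,\delta_k,T_k)$.
2. Set $p_0=Wq$. For $k=0,\dots,K$, let $(x_k,y_k,e_k)$ be the output of Algorithm 1 on input $(c_0,p_k,\delta_k,T_k)$, and set $p_{k+1}=4e_k$.

Output: $(\bar x,\bar y)=W^{-1}\sum_{k=0}^K4^{-k}(x_k,y_k)$.

---

Summing geometric series shows that Algorithm 2 makes $O(\mathcal N(\delta)+N_0)$ oracle calls.

**Proposition 3.2.** *Let (C) hold and let $\|q\|^2\le\mu\delta$. The output of Algorithm 2 has a cut $(B,s)$ with*
$$\mathbb EB\le16\delta,\qquad\|\mathbb Es-q\|\le\frac\delta{2D_{\mathcal X}},\qquad\big(\mathbb E\|s-q\|^2\big)^{1/2}\le\frac\delta{2D_{\mathcal X}}+\frac{2\sigma_x}{\sqrt{N_0}}.\tag{3.2}$$
*If $F$ is a barrier, then also $\mathbb E[1/\theta(\bar y)]\le91\nu$.*

*Proof.* Consider first one run of Algorithm 1, and let $B$ be the right side of (3.1) at $x=x^*$. Since $\Pi\ge0$, the pair $(B,p-e-\xi)$ is a cut for its output. Young's inequality and Lemma 2.1(a) give
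$$\langle p,\bar x-x^*\rangle\le\frac{\|p\|^2}\mu+\frac B2,\qquad\langle e,x^*-c\rangle\le\frac{\|e\|^2}{4\lambda}+\lambda\|c-x^*\|^2.$$
Therefore, conditionally on the input,
$$\frac12\mathbb EB+\frac{32}\mu\mathbb E\|e\|^2\le\frac{\|p\|^2}\mu+\frac\mu{128}\|c-x^*\|^2+\delta.\tag{3.3}$$

*First sweep.* Put $r_k:=\mu\mathbb E\|c_k-x^*\|^2$, so that $r_K\le\delta_K$. By (3.3) and Lemma 2.1(a), $r_k\le r_{k+1}/32+4\delta_k$. By induction, $r_k\le5\delta_k$.

*Second sweep.* Let $(B_k,p_k-e_k-\xi_k)$ be the cut of stage $k$. We claim that $\mathbb E\|p_k\|^2\le2\mu\delta_k$. This holds for $k=0$, since $W\le4/3$. If it holds for $k$, then the right side of (3.3) has expectation at most $4\delta_k$, so
$$\mathbb EB_k\le8\delta_k,\qquad\mathbb E\|e_k\|^2\le\mu\delta_k/8.\tag{3.4}$$
Since $p_{k+1}=4e_k$, the claim follows for $k+1$.

*Averaging.* Combine these cuts with weights $4^{-k}/W$. Then $\mathbb EB\le\sum_k8\cdot2^{-k}\delta\le16\delta$. The slopes telescope to
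$$s=q-W^{-1}\Big(4^{-K}e_K+\sum_{k=0}^K4^{-k}\xi_k\Big).$$
By (3.4) and the choice of $K$,
$$\mathbb E\|4^{-K}e_K\|^2\le2^{-K}\mu\delta/8\le\delta^2/(8D_{\mathcal X}^2).$$
The $\xi_k$ are martingale differences. Their weighted sum therefore has mean zero and second moment at most $\sum_k2\cdot8^{-k}\sigma_x^2/N_0\le4\sigma_x^2/N_0$. This proves (3.2).

*The share of $y^*$.* Apply (3.1) to stage $0$ of the second sweep, at $(x^*,y^*)$. Since $S(x_0,y^*)\ge S(x^*,y_0)$, we get $\Pi(y^*)\le B_0$. The function $1/\theta$ is convex, so Lemma 2.2 yields
$$1/\theta(y_0)\le4\nu+2\Pi(y^*)/\beta\le4\nu+8\nu B_0/\delta.$$
By (3.4), the right side has expectation at most $68\nu$. Concavity gives $\theta(\bar y)\ge\frac34\theta(y_0)$, which finishes the proof. $\square$

### 3.3. Convergence results.

In the rest of Sections 3 and 4, we let $0<\epsilon\le\mu D_{\mathcal X}^2$ and $\delta:=\epsilon/256$.

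**Theorem 3.3.** *Let (C) hold, and run Algorithm 2 with $q=0$ and $F\equiv0$.*

*(a) With $N_0=16\sigma_x^2/(\mu\delta)$, it makes $O(\mathcal N(\epsilon))$ calls, and*
$$\max_{x\in\mathcal X}\mathbb E\big[\bar S(\bar x)-S(x,\bar y)\big]\le\epsilon.$$
*If (A) holds, then also $\mathbb EG(\bar x,\bar y)\le\epsilon$.*

*(b) With $N_0=16\sigma_x^2D^2/\delta^2$, it makes $O(\mathcal N(\epsilon)+\sigma_x^2D^2/\epsilon^2)$ calls, and $\mathbb EG(\bar x,\bar y)\le\epsilon$.*

*Proof.* Taking expectations in (2.1) and using (3.2) bounds the maximum in (a) by $17\delta$. In case (a) we also have $\mathbb E\|s\|^2\le\mu\delta$, so under (A), Lemma 2.1(c) gives $\mathbb EG\le33\delta$. In case (b) we have $D\,\mathbb E\|s\|\le\delta$, so Lemma 2.1(b) gives $\mathbb EG\le17\delta$. $\square$

**Remark 3.4.** Part (a) bounds both the expected primal error and the weak gap. By Jensen's inequality it also gives $G(\mathbb E\bar x,\mathbb E\bar y)\le\epsilon$. Thus the mean of the output is a good primal-dual pair. Section 5 shows that the output itself need not be.

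## 4. Strong convexity at $y^*$: algorithms and complexity analysis.

### 4.1. Intuition.

After $N$ calls, the slope of a cut has a random error of order $\sigma_x/\sqrt N$. If $S(\cdot,\bar y)$ is flat in that direction, the gap is of order $\sigma_xD/\sqrt N$. Hypothesis (B) says that one dual point tolerates such errors, but other nearly optimal dual points may not. The algorithm must therefore select a tolerant one without knowing $y^*$.

### 4.2. Coupling affine in $y$.

If $L_{yy}=0$, then $\Phi(x,\cdot)$ is affine on $\mathcal Y$. For $y=\theta y^*+(1-\theta)y'$, the function $S(\cdot,y)$ differs by a constant from $\theta S(\cdot,y^*)+(1-\theta)S(\cdot,y')$. Hence, under (B),
$$S(\cdot,y)\text{ is }\mu\theta(y)\text{-strongly convex.}\tag{4.1}$$

**Theorem 4.1.** *Let (B) hold, let $L_{yy}=0$, and let $F$ be a $\nu$-self-concordant barrier for $\mathcal Y$ with $\nu\le\mu D_{\mathcal X}^2/\epsilon$. Average the outputs of two independent runs of Algorithm 2 with $q=0$ and $N_0=16\nu\sigma_x^2/(\mu\delta)$. The average satisfies $\mathbb EG\le\epsilon$, and the number of oracle calls is*
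$$O\Big(\mathcal N(\epsilon)+\frac{\nu\sigma_x^2}{\mu\epsilon}\Big).$$

*Proof.* Let $(B_i,s_i)$ be the cut of run $i$, and let $\theta_i$ be the share of $y^*$ in its dual output. Proposition 3.2 gives
$$\mathbb EB_i\le16\delta,\qquad\mathbb E\|s_i\|^2\le\mu\delta/\nu,\qquad\mathbb E[1/\theta_i]\le91\nu.$$
The averaged dual point has share at least $\frac12\max\{\theta_1,\theta_2\}$. The averaged slope has squared norm at most $\frac12(\|s_1\|^2+\|s_2\|^2)$. By (4.1) and Lemma 2.1(c),
$$G\le B_1+B_2+\frac{\|s_1\|^2}{\mu\theta_2}+\frac{\|s_2\|^2}{\mu\theta_1}.$$
In each fraction, the numerator and denominator are independent. Hence $\mathbb EG\le32\delta+182\delta\le\epsilon$. $\square$

For a Lagrangian with $m$ scalar constraints and $\mathcal Y=\{y\ge0:\sum_iy_i\le R\}$, we have $\nu=m+1$. No information on which constraints supply the curvature is needed.

### 4.3. General coupling.

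When $L_{yy}>0$, (4.1) can fail. We instead let one dual variable play against two copies of the primal variable. On pairs $\mathbf x=(x_+,x_-)\in\mathcal X^2$, define
$$\mathbf S(\mathbf x,y):=\tfrac12S(x_+,y)+\tfrac12S(x_-,y),\qquad\|\mathbf x\|^2:=\tfrac12\|x_+\|^2+\tfrac12\|x_-\|^2.$$
In the corresponding inner product, $\mathbf S$ has the form (1.1) with the same smoothness, diameter and noise bounds. One call for $\mathbf S$ costs two calls for $S$.

The point $\mathbf x^*=(x^*,x^*)$ forms a saddle point with $y^*$. By (B),
$$\max_y\mathbf S(\mathbf x,y)\ge\mathbf S(\mathbf x,y^*)\ge S^*+\tfrac\mu2\|\mathbf x-\mathbf x^*\|^2.$$
So $\mathbf S$ satisfies (C). Hypothesis (C) for $S$ alone would not give this, since the two copies could require different dual points.

---
**Algorithm 3.** Set $\rho=\sqrt{\mu\delta}$ and $\ell=2560n$. Independently for $j=1,\dots,\ell$:

1. Draw $q$ uniformly from $\{\pm\rho/\sqrt n\}^n$.
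2. Run Algorithm 2 on $\mathbf S$ with target slope $(q,-q)$, $F\equiv0$ and $N_0=64\sigma_x^2/(\mu\delta)$.
3. From its output $(\bar x_+,\bar x_-,\bar y)$, form $\hat x_j=(\bar x_++\bar x_-)/2$ and $\hat y_j=\bar y$.

Output: $(\hat x,\hat y)=\ell^{-1}\sum_j(\hat x_j,\hat y_j)$.

---

**Theorem 4.2.** *Let (B) hold and let $n\le\mu D_{\mathcal X}^2/\epsilon$. Algorithm 3 makes $O(n\,\mathcal N(\epsilon))$ calls, and $\Pr\{G(\hat x,\hat y)\le\epsilon\}\ge3/4$.*

For larger $n$, or larger $\nu$ in Theorem 4.1, the same complexity bounds already follow from Theorem 3.3(b).

*Proof.* *Step 1: each round gives two cuts for the same pair.* Let $(B_j,(s_+,s_-))$ be the cut for $\mathbf S$ in round $j$. By convexity, the primal value of $\mathbf S$ at $(\bar x_+,\bar x_-)$ is at least $\bar S(\hat x_j)$. Also $S(x^*,\hat y_j)\le\bar S(\hat x_j)$. Evaluating the cut at $(x,x^*)$ and at $(x^*,x)$ therefore gives
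$$\bar S(\hat x_j)-S(x,\hat y_j)\le2B_j-\varphi_j(x-x^*),\qquad\varphi_j(u):=\max\{\langle s_+,u\rangle,\langle s_-,u\rangle\}.\tag{4.2}$$
The functions $\varphi_j$ are i.i.d. and positively homogeneous.

*Step 2: their mean is positive in every direction.* The assumption on $n$ gives $\delta/(2D_{\mathcal X})\le\rho/(32\sqrt n)$. Applying (3.2) conditionally on $q$, we obtain
$$\|\mathbb E[s_\pm\mid q]\mp q\|\le\frac{\sqrt2\,\rho}{32\sqrt n},\qquad\tfrac12\mathbb E\big[\|s_+\|^2+\|s_-\|^2\big]\le\big(1+\tfrac1{32}+\tfrac14\big)^2\rho^2\le2\rho^2.\tag{4.3}$$
For a unit vector $u$, we have $\mathbb E\langle q,u\rangle^2=\rho^2/n$ and $\mathbb E\langle q,u\rangle^4\le3\rho^4/n^2$. Hölder's inequality then gives $\mathbb E|\langle q,u\rangle|\ge\rho/\sqrt{3n}$. By Jensen's inequality conditionally on $q$,
$$\mathbb E\varphi_1(u)\ge\mathbb E|\langle q,u\rangle|-\frac{\sqrt2\,\rho}{32\sqrt n}\ge\frac\rho{2\sqrt n}.\tag{4.4}$$

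*Step 3: their average is uniformly close to the mean.* Write $\varphi_j(u)=\langle a_j,u\rangle+|\langle d_j,u\rangle|$, where $a_j=(s_++s_-)/2$ and $d_j=(s_+-s_-)/2$. By (4.3), $\mathbb E\|a_j\|^2+\mathbb E\|d_j\|^2\le2\rho^2$. Let
$$Z:=\sup_{\|u\|\le1}\Big\{\mathbb E\varphi_1(u)-\frac1\ell\sum_j\varphi_j(u)\Big\}\ge0.$$
For independent uniform signs $\varepsilon_j$ and a bounded set $\mathcal T\subset\mathbb R^\ell$, the contraction inequality [8, proof of Theorem 4.12] states that
$$\mathbb E\sup_{t\in\mathcal T}\sum_j\varepsilon_j|t_j|\le\mathbb E\sup_{t\in\mathcal T}\sum_j\varepsilon_jt_j.$$
Symmetrize the terms $|\langle d_j,u\rangle|$ and apply this inequality. Together with Cauchy–Schwarz, this gives
$$\mathbb EZ\le\mathbb E\Big\|\frac1\ell\sum_j(a_j-\mathbb Ea_j)\Big\|+2\,\mathbb E\Big\|\frac1\ell\sum_j\varepsilon_jd_j\Big\|\le\rho\sqrt{\frac{10}\ell}=\frac\rho{16\sqrt n}.$$

*Step 4: conclusion.* By Markov's inequality, $Z\le\rho/(2\sqrt n)$ with probability at least $7/8$. On this event, (4.4) and homogeneity give $\sum_j\varphi_j\ge0$ on all of $\mathbb R^n$. Averaging (4.2) then yields
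$$G(\hat x,\hat y)\le\frac2\ell\sum_jB_j.$$
The right side is nonnegative and has expectation at most $32\delta=\epsilon/8$. It exceeds $\epsilon$ with probability at most $1/8$. $\square$

## 5. Lower bounds.

### 5.1. Results.

Fix the problem constants with $L\ge4\mu$ and $L_{xx}\ge2\mu$, and let $0<\epsilon\le\mu D^2/400$. All instances below have $g=0$ and $L_{yy}=0$.

An algorithm may be randomized, and it is given $\mathcal X,\mathcal Y,J,\Phi$ in full. It makes at most $N$ calls, at points of $\mathcal X$, to an oracle for $\nabla f$ with variance at most $\sigma^2$. It *solves* a class if $\Pr\{G\le\epsilon\}\ge3/4$ on every instance of that class.

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following properties.*

*(a) Let $k\ge8$. Consider the instances that satisfy (B), have $n=k$, and whose set $\mathcal Y$ has a $k$-self-concordant barrier. Solving them requires*
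$$N\ge c\min\Big\{\frac{k\sigma^2}{\mu\epsilon},\ \frac{\sigma^2D^2}{\epsilon^2}\Big\}.$$

*(b) Solving the instances that satisfy (B), in all dimensions, requires $N\ge c\sigma^2D^2/\epsilon^2$. This holds even if the oracle error has norm at most $\sigma$ almost surely, provided $\sigma D\ge40\epsilon$.*

*(c) Solving the instances that satisfy (C) and have $n=\dim\mathcal Y=1$ requires $N\ge c\sigma^2D^2/\epsilon^2$, even with Gaussian noise.*

Before the proof, we combine the bounds. An instance from (a) embeds in any higher dimension by replacing $\mathcal X$ with $\mathcal X\times\{0\}$. A bound in expectation gives success probability $3/4$ after replacing $\epsilon$ by $\epsilon/4$. Theorems 3.3, 4.1, 4.2 and 5.1 thus yield the following.

**Corollary 5.2.** *Let the constants be as above, let $\min\{n,\nu\}\ge8$, and let the problem be noise-dominated. Under (B) with $L_{yy}=0$, the worst-case oracle complexity is*
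$$\Theta\Big(\min\Big\{n,\ \nu,\ \frac{\mu D^2}\epsilon\Big\}\frac{\sigma_x^2}{\mu\epsilon}\Big).$$
*For general $\Phi$ and unrestricted $\mathcal Y$, the same formula holds with $\nu$ omitted. Under (C), the complexity is $\Theta(\sigma_x^2D^2/\epsilon^2)$.*

### 5.2. Proof of Theorem 5.1.

In each construction, $\mathcal X$ has diameter at most $D$. Also, the cross-Lipschitz constant times the diameter of $\mathcal Y$ is at most $\mu D/2\le L_{yx}D_{\mathcal Y}$. Rescaling $y$ therefore places the instance in the prescribed class. We repeatedly use $G(x,y)\ge S^*-S(x',y)$, valid for every $x'\in\mathcal X$.

**Proof of (a).** Set
$$r:=\min\Big\{\sqrt{\frac{5k\epsilon}{8\mu}},\ \frac D6\Big\},\qquad\gamma:=\frac{5\epsilon}{\mu r}.$$
Then $\gamma\le r\le k\gamma/8$. Let $\mathcal X$ be the ball of radius $r$ about the origin of $\mathbb R^k$. Let $\mathcal Y$ be the set of $k\times k$ positive semidefinite matrices of unit trace, with the Frobenius norm.

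For a unit vector $v$, define
$$t_v(x):=2r-\tfrac\gamma2-\|x-2rv\|,\qquad\phi_v(x):=\tfrac12\|x\|^2-\gamma\langle v,x\rangle-\tfrac12t_v(x)_+^2,$$
$$f:=2\mu\phi_v,\qquad\Phi(x,y):=\mu\,x^\top yx,\qquad J:=0.$$
The last term of $\phi_v$ removes the curvature along the ray through $v$. The coupling has constants $2\mu$ in $x$ and $2\mu r$ across the variables, and $\mathcal Y$ has diameter $\sqrt2$.

*The instance satisfies (B).* On $\mathcal X$ we have $\|x-2rv\|\ge r\ge t_v(x)$, and $\nabla\phi_v$ is Lipschitz. Let $w:=(2rv-x)/\|2rv-x\|$. The Hessian of $\phi_v$ is $I$ where $t_v<0$. Where $t_v>0$, it is
$$\Big(1+\frac{t_v(x)}{\|x-2rv\|}\Big)(I-ww^\top).$$
Thus $I-ww^\top\preceq\nabla^2\phi_v\preceq2I$ almost everywhere, so $f$ is convex and $4\mu$-smooth.

The operator norm of $ww^\top-vv^\top$ is the sine of the angle between $w$ and $v$, which is at most $\|x\|/(2r)\le1/2$. Hence $\nabla^2\phi_v+vv^\top\succeq I/2$, and $S(\cdot,vv^\top)$ is $\mu$-strongly convex.

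The gradient of $S(\cdot,vv^\top)$ vanishes at $x^*=\gamma v/2$, and $y^*=vv^\top$ is the unique maximizer of $S(x^*,\cdot)$. So $(x^*,y^*)$ is the unique saddle point, and $S^*=-\mu\gamma^2/2$.

*A good dual point must correlate with $v$.* We have $\phi_v(rv)=-\gamma r/2-\gamma^2/8$. If $v^\top yv\le4/k$, then
$$G(x,y)\ge S^*-S(rv,y)\ge2\mu\Big(\frac{\gamma r}2-\frac{\gamma^2}8-\frac{2r^2}k\Big)\ge\frac{\mu\gamma r}4>\epsilon.\tag{5.1}$$

*Every fixed query carries little signal.* Let $v$ be uniform on the sphere. Fix $x\ne0$ and put $\omega:=\langle v,x\rangle/\|x\|$, so that $\mathbb E\omega^4\le3/k^2$. The distance from $2rv$ to the line through $x$ is $2r\sqrt{1-\omega^2}\ge2r(1-\omega^2)$. Therefore $t_v(x)\le2r\omega^2$, and
$$\mathbb E\,t_v(x)_+^2\le12r^2/k^2\le\gamma^2/4.$$
This also holds at $x=0$. The vector $d_v(x):=\nabla f(x)-2\mu x$ has norm at most $2\mu(\gamma+t_v(x)_+)$. Consequently
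$$\mathbb E\|d_v(x)\|^2\le9\mu^2\gamma^2\qquad\forall\,x\in\mathcal X.\tag{5.2}$$

*The oracle.* Let $\pi:=\|d_v(x)\|^2/(\|d_v(x)\|^2+\sigma^2)$. The oracle returns $2\mu x+d_v(x)/\pi$ with probability $\pi$, and $2\mu x$ otherwise. It is unbiased, with variance at most $\sigma^2$.

Couple the algorithm with a reference run in which every answer is $2\mu x$. The queries and output of the reference run are independent of $v$. By (5.2) and a union bound, the two runs differ with probability at most $9N\mu^2\gamma^2/\sigma^2$. This is at most $1/4$ when
$$N\le\sigma^2r^2/(900\epsilon^2).$$

The reference output $y$ has $\mathbb E[v^\top yv]=1/k$, so $v^\top yv\le4/k$ with probability at least $3/4$. By (5.1), the algorithm fails with probability at least $1/2$ for random $v$, and hence for some fixed $v$. Substituting the value of $r$ proves (a).

**Proof of (b).** Set $r:=D/3$ and
$$h:=\Big\lfloor\frac{\sigma^2r^2}{81\epsilon^2}\Big\rfloor\ge2,\qquad\tau:=\frac r{\sqrt h},\qquad\gamma:=\frac{9\epsilon}{\mu h\tau}.$$
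Then $\tau\ge4\gamma$ and $\mu h\gamma\le\sigma$. Suppose $N\le h/2$.

Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\min\{(t-\gamma/2)_+,\tau\}$. Let $\mathcal X$ be the ball of radius $r$ in $\mathbb R^n$, and let $\mathcal Y:=\{y\in[0,1]^n:\sum_iy_i\le h\}$. Draw distinct indices $i_1,\dots,i_h$ uniformly at random, call their set $I$, and put
$$f(x):=\mu\Big(\tfrac12\|x\|^2-\sum_{i\in I}\big[\gamma x_i+\psi(x_i)\big]\Big),\qquad\Phi(x,y):=\mu\sum_{i=1}^ny_i\psi(x_i),\qquad J:=0.$$
Both $f$ and $\Phi$ are convex and $\mu$-smooth in $x$. The cross-Lipschitz constant is $\mu\tau$, and $\mathcal Y$ has diameter at most $\sqrt{2h}$. The pair $(\gamma\mathbf 1_I,\mathbf 1_I)$ is a saddle point that satisfies (B), with $S^*=-\mu h\gamma^2/2$.

The oracle returns $\nabla f(x)$ with the term $-\mu\gamma\mathbf 1_I$ replaced by $-\mu\gamma h\mathbf 1_{\{i_j\}}$, where the label $j$ is uniform in $\{1,\dots,h\}$. It is unbiased, and its error has norm at most $\mu h\gamma\le\sigma$.

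Condition on the algorithm's randomness, on the $N$ labels, and on the indices that carry these labels. The remaining indices form a uniformly random set $I'$ among the other coordinates, with $|I'|\ge h/2$. Consider the reference run whose answers omit the terms $\psi'(x_i)$ for $i\in I'$. It is determined by the conditioning.

Let $\mathcal T$ be the set of coordinates in which some reference query exceeds $\gamma/2$, or the reference dual output exceeds $\gamma^2/(4\tau^2)$. Then
$$|\mathcal T|\le4(Nr^2+h\tau^2)/\gamma^2,$$
which does not depend on $n$. For large $n$, we therefore have $I'\cap\mathcal T=\emptyset$ with probability at least $1/2$.

On this event, the real and reference runs agree. Each $i\in I'$ then contributes at most $-\mu\gamma\tau/2$ to $S(\tau\mathbf 1_{I'},y)$. Hence
$$G\ge\mu h\big(\gamma\tau/4-\gamma^2/2\big)\ge\mu h\gamma\tau/8>\epsilon.$$
So $N>h/2$ is necessary, which proves (b).

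**Proof of (c).** Let $r:=D/4$ and $\mathcal X=\mathcal Y=[-r,r]$. For $a=\pm3\epsilon/(\mu r)$, which satisfies $|a|\le r$, take
$$f(x)=-\mu ax,\qquad\Phi(x,y)=\mu xy,\qquad J(y)=\mu y^2/2.$$
Then $\bar S(x)=\mu(x^2/2-ax)$ satisfies (C). If $ay\le0$, then
$$G(x,y)\ge\mu\big(r|y-a|+y^2/2-a^2/2\big)\ge\mu r|a|/2>\epsilon.$$
A successful algorithm must therefore identify the sign of $a$.

With $N(0,\sigma^2)$ noise, the laws of $N$ answers under the two signs have Kullback–Leibler divergence $2N\mu^2a^2/\sigma^2$. If $N\le\sigma^2r^2/(144\epsilon^2)$, Pinsker's inequality bounds their total variation distance by $1/4$. One of the two error probabilities is then at least $3/8$. $\square$

### 5.3. Discussion.

#### 5.3.1. Scalar constraints.

The matrix variable in Theorem 5.1(a) is not essential. Split $x$ into $k$ blocks of dimension $\lceil\sqrt k\rceil$, let $\mathcal Y$ be the simplex in $\mathbb R^k$, and take $\Phi=\mu\sum_jy_j\|x_j\|^2$. Draw $v$ uniformly from the sphere of a uniformly random block.

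Identify $y$ with the matrix $\operatorname{diag}(y_jI)$. We again have $\mathbb E[v^\top yv]=1/k$ and $\mathbb E\omega^4\le3/k^2$. The proof goes through with $y^*$ the vertex corresponding to the block of $v$. So the factor $\nu$ in Theorem 4.1 is necessary even for a maximum of $k$ known quadratics.

#### 5.3.2. What remains open.

Corollary 5.2 concerns noise of bounded variance. For sub-Gaussian noise our upper bounds still apply, and Theorem 5.1(b) excludes a dimension-free $1/\epsilon$ rate, but the sharp dependence on $n$ and $\nu$ is not determined here. Theorem 4.2 is proved with constant probability, and its factor $n$ multiplies all of $\mathcal N(\epsilon)$. We do not claim that it is optimal outside the noise-dominated regime.

## 6. Proof of Proposition 3.1.

Fix $z=(x,y)\in\mathcal X\times\mathcal Y$, and let $\Psi(z):=g(x)+J(y)$. Set
$$M:=\frac{L_{xx}}\lambda+\frac{L_{yx}}{\sqrt{\lambda b}}+\frac{L_{yy}}b,\qquad\sigma_Q^2:=\frac{\sigma_x^2}\lambda+\frac{\sigma_y^2}b.$$
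The operator $H$ is $M$-Lipschitz from $\|\cdot\|_Q$ to $\|\cdot\|_{Q^{-1}}$. The hypothesis $T\ge T(\delta)$ implies
$$T\ge8M,\qquad T\ge6\sqrt{L/\lambda},\qquad T\ge34\sigma_Q^2/\delta.$$
Also $\Gamma_T=1$, $\gamma_t\le2/T$, $\sum_t\gamma_t^2\le2/T$ and $\gamma_t^2/\Gamma_t\le4/T^2$.

Denote the oracle errors by $\eta_t:=\hat\nabla f(\tilde x^t)-\nabla f(\tilde x^t)$ and $\zeta_t:=\hat H_t-H(w^t)$. Put $a_t:=\|z^t-w^t\|_Q$ and $d_t:=\|w^t-w^{t-1}\|_Q$, so that $a_0=0$.

*The proximal step.* Combine the optimality condition for $w^t$ with the identity
$$\|z-z^t\|_Q^2=\|z-w^t\|_Q^2+2\gamma_t\langle\hat H_t-\hat H_{t-1},z-w^t\rangle+a_t^2.$$
This gives
$$\begin{aligned}&\gamma_t\big[\langle\hat\nabla f(\tilde x^t),x^t-x\rangle+\langle\hat H_t,w^t-z\rangle+\Psi(w^t)-\Psi(z)+\beta\langle\nabla F(y^t),y^t-y\rangle\big]\\&\qquad\le\tfrac12\big(\|z-z^{t-1}\|_Q^2-\|z-z^t\|_Q^2+a_t^2-\|w^t-z^{t-1}\|_Q^2\big).\end{aligned}\tag{6.1}$$
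The triangle inequality gives $\|w^t-z^{t-1}\|_Q^2\ge d_t^2/2-a_{t-1}^2$. Since $\gamma_tM\le1/4$, we also have $a_t^2\le d_t^2/8+2\gamma_t^2\|\zeta_t-\zeta_{t-1}\|_{Q^{-1}}^2$. Hence
$$\tfrac12\sum_t\big(a_t^2-\|w^t-z^{t-1}\|_Q^2\big)\le\sum_t\big(2\gamma_t^2\|\zeta_t-\zeta_{t-1}\|_{Q^{-1}}^2-d_t^2/8\big).\tag{6.2}$$

*The smooth term.* We have $\bar x^t-\tilde x^t=(\gamma_t/\Gamma_t)(x^t-x^{t-1})$. The descent lemma and convexity of $f$ give
$$\Gamma_t\big(f(\bar x^t)-f(x)\big)\le\Gamma_{t-1}\big(f(\bar x^{t-1})-f(x)\big)+\gamma_t\langle\nabla f(\tilde x^t),x^t-x\rangle+d_t^2/16,\tag{6.3}$$
where we used $L\gamma_t^2/(2\Gamma_t)\le\lambda/16$. By Young's inequality,
$$\gamma_t\langle\eta_t,x-x^t\rangle\le\gamma_t\langle\eta_t,x-x^{t-1}\rangle+4\gamma_t^2\|\eta_t\|^2/\lambda+d_t^2/16.\tag{6.4}$$

*Summation.* Convexity-concavity of $\Phi$ gives
$$\Phi(x^t,y)-\Phi(x,y^t)-\langle p,x^t-x\rangle\le\langle H(w^t),w^t-z\rangle.$$
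Sum (6.1), (6.3) and (6.4) over $t$, use (6.2), and apply Jensen's inequality to $\Phi$ and $\Psi$. The terms $d_t^2$ cancel, leaving
$$\begin{aligned}S(\bar x,y)-S(x,\bar y)+\Pi(y)\le{}&\langle p,\bar x-x\rangle+\tfrac12\|z-z^0\|_Q^2-\tfrac12\|z-z^T\|_Q^2\\&+\langle\xi,x-c\rangle+\langle\xi',y-y^0\rangle+\nu\beta+V.\end{aligned}\tag{6.5}$$
Here $(\xi,\xi'):=\sum_t\gamma_t\big((\eta_t,0)+\zeta_t\big)$ and
$$V:=\sum_t\gamma_t\big[\langle\eta_t,c-x^{t-1}\rangle+\langle\zeta_t,z^0-w^t\rangle\big]+\sum_t\gamma_t^2\Big[2\|\zeta_t-\zeta_{t-1}\|_{Q^{-1}}^2+\frac{4\|\eta_t\|^2}\lambda\Big].$$

*The noise terms.* The errors $\zeta_0,\eta_1,\zeta_1,\eta_2,\dots$ are martingale differences. Moreover, $x^{t-1}$ is determined before $\eta_t$, and $w^t$ before $\zeta_t$. Therefore
$$\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2\le\frac{2\sigma_x^2}T,\qquad\mathbb E\|\xi'\|^2\le\frac{2\sigma_y^2}T,\qquad\mathbb EV\le\frac{16\sigma_Q^2}T.$$

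*Conclusion.* The primal part of the two squared norms in (6.5) equals $\langle e,x-c\rangle-\|e\|^2/(2\lambda)$. Their dual part, together with $\langle\xi',y-y^0\rangle$, is at most $bD_{\mathcal Y}^2+\|\xi'\|^2/(2b)$. Since $bD_{\mathcal Y}^2=\nu\beta=\delta/4$, inequality (3.1) holds with
$$\Delta:=\frac\delta2+\frac{\|\xi'\|^2}{2b}+V,\qquad\mathbb E\Delta\le\frac\delta2+\frac{17\sigma_Q^2}T\le\delta.\qquad\square$$
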